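# On the Convergence of a Corrected Iterative Linear Exponential Quadratic Gaussian Algorithm to Stationary Points of the Risk-Sensitive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized iterative linear exponential quadratic Gaussian algorithm is known to approach stationarity for a surrogate cost, up to a constant error, provided that a step-size test succeeds. We remove these three restrictions by a randomized correction of its linear term. We assume Gaussian noise added to the controls, smooth convex nonnegative costs, a Lipschitz $C^1$ trajectory map, and the same bound on the risk parameter $\theta$ as in the earlier analysis. With high probability, the corrected algorithm reaches an $\varepsilon$-stationary point of the true cost in $O(\varepsilon^{-2})$ iterations. It simulates $e^{c\theta\Delta}$ trajectories up to polynomial factors, where $\Delta$ bounds the initial cost and $c<1$ is explicit. In high control dimension, no algorithm with local access to the dynamics has a smaller exponent. The count is polynomial under a curvature condition. For stage costs with exponentially fading memory, the expected work is nearly linear in the horizon at fixed accuracy and constants per stage.

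## Introduction

The iterative linear exponential quadratic Gaussian algorithm (ILEQG) treats a risk-sensitive nonlinear control problem by solving linearized problems through dynamic programming. Roulet, Fazel, Srinivasa and Harchaoui (2019) analyzed its regularized variant, RegILEQG. Their main theorem bounds the smallest gradient norm over $K$ iterations by $O(K^{-1/2})+\delta$. The gradient is that of a Gaussian surrogate of the cost, $\delta$ does not decrease with $K$, and the step-sizes are assumed to pass a sufficient decrease test.

Two questions remain: (i) can an iteration of this kind decrease the true cost and reach its stationary points? (ii) how much simulation of the system does this require?

Theorem 2.5 answers the first question, with an explicit step-size and no residual error. It needs neither bounded trajectories nor second derivatives of the dynamics. Each iteration still solves one linear quadratic problem, but the linear term is now estimated by simulation. Together with Theorem 3.2, it determines the exact exponential rate of the worst-case simulation cost. The exponential factor disappears whenever $\delta$ is below the a priori bound on the gradient of the risk term. For systems with fading memory, it is replaced by a factor polylogarithmic in the horizon.

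**Related work.** The linear theory is due to Jacobson (1973) and Whittle (1981), and an iterative version appears in Farshidian and Buchli (2015). Later convergence results of Roulet et al. (2022) concern noiseless problems. Jordana et al. (2022) give a Newton method for a related deterministic game. Abdulsamad et al. (2023) use particle methods for risk-sensitive policy optimization.

Objectives of the same form occur in Sinkhorn distributionally robust optimization. There, Wang (2025) estimates gradients by Langevin sampling and obtains stationarity with $\tilde O(\varepsilon^{-6})$ gradient calls, or $O(\varepsilon^{-4})$ iterations of a mean-field scheme. That analysis assumes smooth losses and a log-Sobolev inequality, with a constant that is exponential in the range of the loss in the bounded case. Case (b) of our theorem is close in spirit to that work.

On the sampling side, the closest work is arXiv:2612.35381. It determines the dimension-free query complexity of sampling a Gaussian tilted by a $G$-Lipschitz function, whose exponential rate is $G^2/8$. Its hard instances, like ours, hide a region of large mass. Our tilts grow quadratically and lead to a different exponent, and our lower bound is for optimization. Section 2.2 compares the two rates.

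The proofs borrow several ideas:

- modifying a target to help a sampler (Hesterberg, 1995; He and Zhang, 2025);
- bounding Poincaré constants of mixtures by transport (Menz and Schlichting, 2014);
- transferring a Poincaré inequality to a Markov chain by smoothing (see arXiv:2612.42881);
- transfer operators for one-dimensional Gibbs measures (Ruelle, 1968; Bowen, 1975);
- hiding a random direction behind a soft projection (Carmon et al., 2020).

The Appendix contains the notations, the samplers and the proofs.

## 1 Risk-sensitive control

**Problem formulation.** A command $u=(u_0;\dots;u_{\tau-1})\in\mathbb R^{\tau p}$ drives states in $\mathbb R^d$ from a fixed $x_0$ through
$$x_{t+1}=\phi_t(x_t,u_t+\sigma z_t),$$
where $z=(z_0;\dots;z_{\tau-1})$ has the standard Gaussian law $\nu$. Let $\tilde x(u)=(x_1;\dots;x_\tau)$ be the noiseless trajectory. The costs are $h(x)=\sum_{t=1}^\tau h_t(x_t)$ and $g(u)=\sum_{t=0}^{\tau-1}g_t(u_t)$, and we set $F=h\circ\tilde x$. For $\theta>0$, the objective is
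$$f_\theta(u)=\eta_\theta(u)+g(u),\qquad \eta_\theta(u)=\frac1\theta\log\mathbb E_{z\sim\nu}\,e^{\theta F(u+\sigma z)}.$$
A *roll-out* consists of $\tau$ evaluations of dynamics and stage costs, with their gradients if needed. One roll-out gives $F$ and $\nabla F$ at one point.

**Assumption 1.1.**

1. The dynamics are continuously differentiable and $\tilde x$ is $\ell$-Lipschitz.
2. The costs are nonnegative, convex and $C^2$, with $\nabla^2h\preceq L_hI$ and $\nabla^2g\preceq L_gI$.
3. The risk level $\kappa=\theta\sigma^2L_h\ell^2$ lies in $(0,1)$.

Given a starting point $u^{(0)}$ and a known positive bound $\Delta\ge f_\theta(u^{(0)})$, define
$$q=\sqrt{1-\kappa},\qquad c=\frac{1-q}{1+q}=\frac{\kappa}{(1+q)^2},\qquad \Gamma=\frac{\ell\sqrt{2L_h\Delta}}{q},\qquad b=1+\theta\Delta .$$

**Regularized ILEQG.** At a command $u$, with $X=\nabla\tilde x(u)$ and quadratic costs, RegILEQG forms the model
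$$m(u+v;u)=\frac1\theta\log\mathbb E_{z\sim\nu}\exp\big[\theta h\big(\tilde x(u)+X^\top(v+\sigma z)\big)\big]+g(u+v).$$
It moves by the minimizer $v$ of $m(u+v;u)+\|v\|^2/(2\gamma)$. The surrogate cost is $\hat f_\theta(u)=m(u;u)$.

Roulet et al. (2019) assume $\kappa<1$ and convex quadratic costs. They also assume that $\tilde x$ is $\ell$-Lipschitz, has second derivative bounded by $L_{\tilde x}$, and stays within distance $M$ of $\arg\min h$. For costs bounded below, this implies Assumption 1.1 after adding constants. They prove that if the step-sizes stay in a compact subinterval of $(0,\infty)$ and every step satisfies
$$\hat f_\theta(u+v)\le m(u+v;u)+\|v\|^2/(2\gamma),\tag{1}$$
then
$$\min_{k<K}\|\nabla\hat f_\theta(u^{(k)})\|\le O(K^{-1/2})+\delta .\tag{2}$$
Their explicit constant $\delta$ is at least $\theta\sigma^2q^{-2}L_h^2L_{\tilde x}\ell M^2$.

## 2 Corrected linearized risk-sensitive control

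### 2.1 Model minimization

The slope of the model at $v=0$ is in general neither $\nabla f_\theta(u)$ nor $\nabla\hat f_\theta(u)$. The true slope is an average under a tilted law of the noise. For a fixed command $u$, write
$$V(z)=\theta F(u+\sigma z),\qquad A=\theta\eta_\theta(u),\qquad d\mu=e^{V-A}\,d\nu .$$

**Proposition 2.1.** *Under Assumption 1.1, $\eta_\theta$ is finite and infinitely differentiable, with*
$$\nabla\eta_\theta(u)=\mathbb E_\mu\nabla F(u+\sigma z),\qquad \theta\sigma^2\nabla^2\eta_\theta(u)=\operatorname{Cov}_\mu(z)-I.\tag{3}$$
*If $\eta_\theta(u)\le\Delta$, then $\mathbb E_\mu\|\nabla F(u+\sigma z)\|^2\le\Gamma^2$ and $\nabla^2\eta_\theta(u)\preceq(\Gamma/\sigma+\theta\Gamma^2)I$.*

We keep the quadratic part of the model and replace its slope by an estimate $s$ of $\nabla f_\theta(u)$. With $S=X\nabla^2h(\tilde x(u))X^\top$ and step-size $\gamma=1/L$, the corrected step solves
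$$\min_v\max_w\ s^\top v+\tfrac12v^\top(\nabla^2g(u)+LI)v+\tfrac12(v+w)^\top S(v+w)-\frac{\|w\|^2}{2\theta\sigma^2}.\tag{4}$$
This is the RegILEQG subproblem with different linear costs. The same dynamic programming procedure therefore solves it in time linear in $\tau$. Since $\theta\sigma^2S\preceq\kappa I$, maximizing in $w$ gives
$$v=-P^{-1}s,\qquad P=\nabla^2g(u)+LI+S(I-\theta\sigma^2S)^{-1}.\tag{5}$$

**Algorithm 1 (corrected RegILEQG).** Given $\varepsilon$, $\beta$ and $L$, set
$$K=\lceil 11L\Delta/\varepsilon^2\rceil,\qquad J=\lceil8\log(2(K+1)/\beta)\rceil,\qquad n=\lceil(54\Gamma/\varepsilon)^2\rceil .$$
For $k=0,\dots,K$, do the following at $u=u^{(k)}$.

1. Draw $Jn$ independent samples $z$, each within total variation distance $\xi=\beta/(2Jn(K+1))$ of $\mu$ (Appendix C).
2. Average $\nabla F(u+\sigma z)$ in $J$ groups of size $n$. Select an average lying within $2\varepsilon/27$ of more than half of the averages, or any average if there is none. Add $\nabla g(u)$ to obtain $s$.
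3. If $\|s\|\le8\varepsilon/9$, return $u$. Otherwise set $u^{(k+1)}=u+v$, where $v$ solves (4).

### 2.2 Convergence analysis

**Sampling the tilted noise.** The law $\mu$ can have several distant modes. We connect them by placing a floor $B\ge0$ under the cost:
$$d\mu_B\propto e^{\max(V,B)}\,d\nu .$$
Thus $\mu_0=\mu$, while $\mu_A$ is comparable to the mixture $(\nu+\mu)/2$. The next estimate is the source of the exponent $c$.

**Proposition 2.2.** *Under Assumption 1.1, for every $B\ge A$, the law $\mu_B$ has Poincaré constant at most $82(1+B)q^{-2}e^{cB}$.*

**Convergence to stationary points.** Convergence holds under Assumption 1.1 alone. Each of the next two optional conditions gives another bound on its cost.

**Assumption 2.3 (weak curvature).** $F$ is twice differentiable and $\nabla^2F\preceq L_FI$, where $L_F\ge0$ and $\alpha=1-\theta\sigma^2L_F>0$.

**Assumption 2.4 (fading memory).** There are $D_h\ge0$ and $\rho\in(0,1)$ such that, for $1\le t\le\tau$ and $0\le j\le t$,
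$$|h_t(\tilde x_t(u))-h_t(\tilde x_t(u'))|\le D_h\rho^{j}$$
whenever $u$ and $u'$ agree at the $j$ times preceding $t$. We write $\Omega=1+\theta D_h/(1-\rho)$.

For example, suppose that the maps $\phi_t(\cdot,u_t)$ are $\rho$-contractions and that the states stay in a set of diameter $D_x$ on which each $h_t$ is $G$-Lipschitz. Then Assumption 2.4 holds with $D_h=GD_x$.

**Theorem 2.5.** *Suppose that Assumption 1.1 holds, and let $0<\varepsilon\le\Gamma$ and $0<\beta<1$. Choose any applicable row below.*

| Case | Further condition | $L_\eta$ | Cost factor $\mathcal S$ |
|---|---|---|---|
| (a) | none | $\Gamma/\sigma+\theta\Gamma^2$ | $b^5q^{-8}e^{c\theta\Delta}$ |
| (b) | Assumption 2.3 | $L_F/\alpha$ | $b^3q^{-6}/\alpha$ |
| (c) | Assumption 2.4 | $3\Omega e^{6\Omega}/((1-\rho)\theta\sigma^2)$ | $1$ |

*Run Algorithm 1 with $L=L_g+L_\eta+L_h\ell^2/q^2$ and the sampler for that case. With probability at least $1-\beta$, every update decreases $f_\theta$ by at least $\varepsilon^2/(11L)$, and the algorithm returns a command $u$ with*
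$$\|\nabla f_\theta(u)\|\le\varepsilon\quad\text{after at most}\quad\frac{11L\,(f_\theta(u^{(0)})-\inf f_\theta)}{\varepsilon^2}\quad\text{updates.}$$
*The total number of roll-outs is*
$$\tilde O\big(\mathcal S\,L\Delta\,\Gamma^2\varepsilon^{-4}\big).$$
*In cases (a) and (b), $\tilde O$ hides universal constants and logarithms that do not involve $\tau$, $d$ or $p$. In case (c), the count is an expectation, the logarithms include $\log\tau$, and the hidden constant and powers depend only on $\theta D_h$ and $\rho$.*

**Comparison with the surrogate bound.** The iteration count has the order of (2), now for $f_\theta$, without $\delta$ and without hypothesis (1).

Under the assumptions behind (2), one has $\|\nabla\eta_\theta\|\le\ell L_hM$ everywhere. Any minimizer of $g$ therefore already achieves accuracy $\ell L_hM$ for $f_\theta$. If $\delta$ is below this level, Assumption 2.3 holds with $L_F=L_h\ell^2+L_hL_{\tilde x}M$, because
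$$\alpha=q^2-\theta\sigma^2L_hL_{\tilde x}M\ \ge\ q^2\Big(1-\frac{\delta}{\ell L_hM}\Big).$$
Case (b) then reaches any accuracy at a cost polynomial in the parameters and in $1/\alpha$.

**Long horizons.** Let $\tau$ grow with $\Delta=O(\tau)$, keeping $d,p,\theta,\sigma,\ell,L_h,L_g,D_h,\rho$ fixed. Ask for a root-mean-square gradient of $\varepsilon_0$ per stage, that is, $\varepsilon=\varepsilon_0\sqrt\tau$. Case (c) gives $O(\varepsilon_0^{-2})$ iterations, independently of $\tau$, and $\tilde O(\tau\varepsilon_0^{-4})$ expected operations in total. No log-concavity of $\mu$ is required.

**The exponent.** Already for linear dynamics, $V$ can take values near $\theta\Delta/q^2$ under $\mu$, with squared slope $G^2$ near $2\kappa\theta\Delta/q^2$. The rate $G^2/8$ for Lipschitz tilts would then read $\kappa\theta\Delta/(4q^2)$. This agrees with $c\theta\Delta$ to first order as $\kappa\to0$. It is always larger, and it diverges as $\kappa\to1$, whereas $c<1$.

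## 3 Worst-case examples

**Step-sizes.** The appendix of Roulet et al. (2019) asserts that a small enough step-size satisfies (1). This can fail, because the model and the surrogate differ at first order. Their theorem, which takes (1) as a hypothesis, is not contradicted.

**Proposition 3.1.** *Let $\tau=d=p=1$, $\phi_0(x,u)=\sin u$, $h(x)=x^2/2$, $g(u)=(u-1)^2/2$ and $0<\theta\sigma^2<1$. At a global minimizer of $\hat f_\theta$, the RegILEQG step violates (1) for every $\gamma>0$.*

**Number of roll-outs.** Consider randomized algorithms that know the costs and all constants. They learn the dynamics through local queries, each returning the value and all derivatives of one $\phi_t$ at a chosen point. A roll-out of $F$ contains one query to $\phi_0$.

**Theorem 3.2.** *Fix $\tau\ge1$ and positive $\theta,\sigma,\ell,L_h,L_g,\Delta$ with $\kappa<1$ and $\theta\Delta\ge2\log(2/q)$. For $d=1$ and all large enough $p$, there is a family of problems with the following properties.*

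1. *Each satisfies Assumption 1.1 and $f_\theta(0)\le\Delta$. The costs are quadratic. The dynamics are smooth and bounded, with bounded derivatives. Each $h_t$ is at most $9\Delta/(q^2\tau)$ along all trajectories.*
2. *Suppose that an algorithm makes at most $N$ queries to $\phi_0$ and, on each problem, returns $u$ with $\|\nabla f_\theta(u)\|\le\Gamma/12$ with probability at least $1/2$. Then*
$$N\ge\frac{q}{17}\,e^{c\theta\Delta}.$$

Fix $\kappa$ and $L_g/(L_h\ell^2)$. Theorems 2.5 and 3.2 show that, at accuracy $\Gamma/12$, the optimal number of roll-outs in the worst case over dimensions is
$$\exp\big(c\,\theta\Delta+O(\log(\theta\Delta))\big)\qquad\text{as }\theta\Delta\to\infty .$$
Taking $\Delta$ proportional to $\tau$ also shows that bounded stage costs alone, without fading memory, do not prevent a cost exponential in the horizon when $p$ is large.

## 4 Conclusion

Correcting the linear term of RegILEQG gives (i) monotone convergence to approximate stationary points of the true risk-sensitive cost at any accuracy, (ii) an explicit step-size, and (iii) a simulation cost with the optimal worst-case exponent. The guarantee is probabilistic and concerns noise added to the controls. We do not claim that the polynomial factors, including $\varepsilon^{-4}$, or the constants in case (c) are optimal.

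## References

- H. Abdulsamad, S. Iqbal, A. Corenflos, S. Särkkä. Risk-sensitive stochastic optimal control as Rao-Blackwellized Markovian score climbing. arXiv:2312.14000, 2023.
- S. Aida, T. Masuda, I. Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. *J. Funct. Anal.* 126, 1994.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- D. Cordero-Erausquin, R. McCann, M. Schmuckenschläger. Prékopa–Leindler type inequalities on Riemannian manifolds, Jacobi fields, and optimal transport. *Ann. Fac. Sci. Toulouse* 15, 2006.
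- S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions. *Statist. Sci.* 28, 2013.
- F. Farshidian, J. Buchli. Risk sensitive, nonlinear optimal control. arXiv:1512.07173, 2015.
- Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.
- T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 1995.
- D. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Trans. Automat. Control* 18, 1973.
- A. Jordana, B. Hammoud, J. Carpentier, L. Righetti. Stagewise Newton method for dynamic game control with imperfect state observation. arXiv:2206.11341, 2022.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
- G. Menz, A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Ann. Probab.* 42, 2014.
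- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- V. Roulet, M. Fazel, S. Srinivasa, Z. Harchaoui. On the convergence of the iterative linear exponential quadratic Gaussian algorithm to stationary points. arXiv:1910.08221, 2019.
- V. Roulet, S. Srinivasa, M. Fazel, Z. Harchaoui. On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control. arXiv:2204.02322, 2022.
- D. Ruelle. Statistical mechanics of a one-dimensional lattice gas. *Comm. Math. Phys.* 9, 1968.
- J. Wang. Iterative sampling methods for Sinkhorn distributionally robust optimization. arXiv:2512.12550, 2025.
- P. Whittle. Risk-sensitive linear/quadratic/Gaussian control. *Adv. Appl. Probab.* 13, 1981.
- *The dimension-free query complexity of exact Gaussian tilting*. arXiv:2612.35381.
- *A direct approach to transferring Poincaré inequalities from diffusions to Markov chains*. arXiv:2612.42881.

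## Appendix A. Notations and standard facts

Norms are Euclidean, and $\nabla\tilde x$ is the transposed Jacobian. The letter $\nu$ denotes the standard Gaussian law in any dimension. Symbols introduced in a proof are local to it. A law has Poincaré constant at most $C$ if $\operatorname{Var}f\le C\,\mathbb E\|\nabla f\|^2$ for all smooth bounded $f$ with bounded gradient.

We use the following facts.

**(F1)** The law $\nu$ satisfies $\operatorname{Ent}_\nu(f^2)\le2\mathbb E_\nu\|\nabla f\|^2$. A law with density $e^{-U}$, where $U$ is $\alpha$-strongly convex, has Poincaré constant at most $1/\alpha$ and covariance at most $I/\alpha$ (Bakry et al., 2014).

**(F2)** Given probability densities $p_0,p_1$, some gradient $T$ of a convex function pushes $p_0$ to $p_1$. The image of $p_0$ under $(1-t)\mathrm{id}+tT$ has a density for $t\in[0,1]$. Any such $T$ satisfies $p_0(z)=p_1(T(z))\det\nabla T(z)$ for $p_0$-almost every $z$, where $\nabla T\succeq0$ is the Alexandrov Hessian (McCann, 1997).

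**(F3)** For $v$ uniform on the unit sphere of $\mathbb R^p$, $\|y\|\le r$ and $t\ge0$, one has $\mathbb P(v^\top y\ge t)\le e^{-pt^2/(2r^2)}$ (Ball, 1997). By Gaussian concentration, a standard Gaussian vector of dimension at most $p$ has norm at most $\sqrt p+2$ with probability at least $1-e^{-2}>0.86$.

## Appendix B. The tilted noise

### B.1 Moments and derivatives

Since $h$ is nonnegative and $L_h$-smooth, $\|\nabla h\|^2\le2L_hh$. Therefore
$$\|\nabla F\|^2\le2L_h\ell^2F,\qquad\|\nabla V\|^2\le2\kappa V.$$
It follows that $R=\sqrt{2V}$ is $\sqrt\kappa$-Lipschitz, as one sees by differentiating $\sqrt{2V+r}$ and letting $r\downarrow0$. In particular, $\Lambda(s)=\log\mathbb E_\nu e^{sV}$ is finite for $s<1/\kappa$.

**Lemma B.1.** *We have $\mathbb E_\mu V\le A/q^2$. For every $v\ge0$, $\int_{V>v}e^V\,d\nu\le e^{2A-q^2v/2}$.*

*Proof.* We use the Herbst argument, as in Aida et al. (1994). For $0<s<1/\kappa$, applying (F1) to $e^{sV/2}$ gives $s\Lambda'-\Lambda\le\kappa s^2\Lambda'$. At $s=1$ this is the first claim.

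The same inequality shows that $\Lambda(s)(1-\kappa s)/s$ is nonincreasing. Hence
$$\Lambda(1+q^2/2)\le\frac{3-\kappa}{2-\kappa}A\le2A,$$
and Markov's inequality gives the second claim. ∎

*Proof of Proposition 2.1.* The bound $V\le(R(0)+\sqrt\kappa\|z\|)^2/2$ justifies differentiation under the integral, locally uniformly in $u$. This gives the gradient formula.

In the variable $y=u+\sigma z$, the tilted density is proportional to $e^{\theta F(y)-\|y-u\|^2/(2\sigma^2)}$. It depends on $u$ only through the Gaussian kernel. Hence $\eta_\theta$ is smooth and $\theta\sigma^2\nabla\eta_\theta=\mathbb E_\mu y-u$. For any $\chi$ of polynomial growth, the derivative in $u$ along a unit vector $v$ is
$$\partial_v\,\mathbb E_\mu\chi(y)=\sigma^{-1}\operatorname{Cov}_\mu(\chi(y),v^\top z).$$
The choice $\chi(y)=y$ completes the proof of (3).

If $\eta_\theta(u)\le\Delta$, Lemma B.1 gives $\mathbb E_\mu\|\nabla F\|^2\le2L_h\ell^2\Delta/q^2=\Gamma^2$. Take $\chi=v^\top\nabla F$ and $r^2=\operatorname{Var}_\mu(v^\top z)$. By Cauchy–Schwarz,
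$$\frac{r^2-1}{\theta\sigma^2}=v^\top\nabla^2\eta_\theta\,v\le\frac{\Gamma r}{\sigma}.$$
Thus $r\le1+\theta\sigma\Gamma$, and the Hessian bound follows. ∎

### B.2 Proof of Proposition 2.2

Let $W=(V-B)_+$, so that $\mu_B\propto e^W\nu$. Let $T$ be the map of (F2) from $\nu$ to $\mu$. For $z\sim\nu$ and $0<t<1$, set
$$y=T(z),\qquad D=\|y-z\|,\qquad z_t=(1-t)z+ty .$$
Let $p_t$ be the density of the law of $z_t$ with respect to $\nu$.

*Density along the transport.* Apply the Jacobian equation of (F2) to $T$ and to $(1-t)\mathrm{id}+tT$. Use
$$\det((1-t)I+t\nabla T)\ge(\det\nabla T)^t,\qquad(1-t)\|z\|^2+t\|y\|^2-\|z_t\|^2=t(1-t)D^2.$$
Almost surely, this gives
$$\log p_t(z_t)\le t(V(y)-A)-t(1-t)D^2/2,$$
the Gaussian case of an estimate of Cordero-Erausquin et al. (2006). Since $B\ge A$,
$$\log\big(e^{A-B}p_t(z_t)\big)\le t(V(y)-B)-t(1-t)D^2/2.\tag{6}$$

*Comparison with $e^W$.* Put
$$\vartheta=\frac{q^2}{2(1+B)},\qquad\kappa'=\frac\kappa{1-\vartheta}<1,\qquad q'=\sqrt{1-\kappa'},\qquad r=\kappa'(1-t).$$
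We have $R(y)\le R(z_t)+\sqrt\kappa(1-t)D$. The inequality $(a_1+a_2)^2\le a_1^2/(1-r)+a_2^2/r$ then gives
$$V(y)\le\frac{V(z_t)}{1-r}+(1-\vartheta)(1-t)\frac{D^2}2.$$
Let $\lambda=t/(1-r)$, which lies in $[0,1]$. The right side of (6) is at most
$$\lambda(V(z_t)-B)+(\lambda-t)B-\vartheta t(1-t)D^2/2.$$
The first term is at most $W(z_t)$. For the second, Cauchy–Schwarz yields
$$\lambda-t=\frac{\kappa'}{\frac1{1-t}+\frac{q'^2}{t}}\le\frac{\kappa'}{(1+q')^2}=\frac{1-q'}{1+q'}\le c+2(q-q')\le c+\frac{2\vartheta}q\le c+\frac1{1+B}.$$
Here we used $q-q'\le(\kappa'-\kappa)/q\le\vartheta/q$. Finally, $xe^{-ax}\le1/(ea)$ for $a>0$. Altogether,
$$e^{A-B}D^2\,p_t(z_t)\le\frac{2e^{cB}}{\vartheta t(1-t)}\,e^{W(z_t)}.\tag{7}$$

*Variance bound.* Let $\mathcal E=\int\|\nabla f\|^2e^W\,d\nu$. Divide (7) by $p_t(z_t)$, which is almost surely positive, multiply by $\|\nabla f(z_t)\|^2$ and take expectations:
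$$e^{A-B}\,\mathbb E\big[D^2\|\nabla f(z_t)\|^2\big]\le\frac{2e^{cB}\mathcal E}{\vartheta t(1-t)}.$$
Now $|f(y)-f(z)|\le\int_0^1D\|\nabla f(z_t)\|\,dt$ and $\int_0^1(t(1-t))^{-1/2}dt=\pi$. Minkowski's inequality gives
$$e^{A-B}\,\mathbb E(f(y)-f(z))^2\le2\pi^2e^{cB}\mathcal E/\vartheta .$$
Since $1\le e^W\le1+e^{V-B}$, and $\operatorname{Var}_\nu f\le\mathcal E$ by (F1),
$$\int(f-\mathbb E_\nu f)^2e^Wd\nu\le3\operatorname{Var}_\nu f+2e^{A-B}\mathbb E(f(y)-f(z))^2\le\Big(3+\frac{8\pi^2(1+B)e^{cB}}{q^2}\Big)\mathcal E.$$
Divide by $\int e^Wd\nu$ and use $3+8\pi^2<82$. ∎

## Appendix C. Sampling algorithms

### C.1 A dimension-free Markov chain

Fix $B\ge0$ and let $W=(V-B)_+$. We use a lazy version of the preconditioned Crank–Nicolson chain (Cotter et al., 2013). It starts from $z\sim\nu$ and proposes
$$z'=z\cos\omega+\zeta\sin\omega,\qquad\zeta\sim\nu .$$
It accepts with probability $\frac12\min(1,e^{W(z')-W(z)})$. Each step costs one roll-out.

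**Lemma C.1.** *Suppose that $A\le b$ and that $\mu_B$ has Poincaré constant at most $C$, with $C\ge1$. For $\xi\in(0,1)$, set*
$$v=\frac4{q^2}\Big(4b+\log\frac{360C}{q^4\xi^2}\Big),\qquad\omega=\frac1{3v}.$$
*After $\lceil55Cv^3\rceil$ steps, the law of the chain is within total variation distance $\xi$ of $\mu_B$.*

*Proof.* Write $\varrho=d\mu_B/d\nu=e^W/Z$. Since $0\le W\le V$, we have $1\le Z\le e^A$ and $\varrho\le e^V$. Expectations below are over independent $z,\zeta\sim\nu$.

The pair $(z,z')$ is exchangeable. The kernel $\mathsf P$ of the chain is therefore reversible for $\mu_B$, and it is positive semidefinite by laziness. Its Dirichlet form is
$$\mathcal D(f)=\tfrac14\mathbb E\big[\min(\varrho(z),\varrho(z'))(f(z')-f(z))^2\big].$$

*Large changes of $W$ are rare.* We use the Maurey–Pisier rotation argument. Along $z_s=z\cos s+\zeta\sin s$, the position and the velocity are independent standard Gaussians. If $R$ is smooth, write $R(z')-R(z)=\int_0^\omega\nabla R(z_s)^\top\dot z_s\,ds$. Jensen's inequality gives
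$$\mathbb Ee^{\lambda(R(z)-R(z'))}\le e^{\lambda^2\omega^2/2}\qquad(\lambda\in\mathbb R).$$
The general case follows by mollification.

Let $\mathcal B=\{W(z)-W(z')>1\}$. On $\mathcal B\cap\{V(z)\le v\}$ we have $R(z)-R(z')>1/\sqrt{2v}$. This has probability at most $e^{-1/(4v\omega^2)}=e^{-9v/4}$. With Lemma B.1,
$$\mathbb E[\varrho(z)\mathbf 1_{\mathcal B}]\le e^{2A-q^2v/2}+e^{-5v/4}\le2e^{2b-q^2v/2}.\tag{8}$$

*A weak Poincaré inequality.* Let $f$ be measurable with values in $[0,e^b]$. Set
$$Qf(z)=\mathbb E_\zeta f(z'),\qquad G(z)=\mathbb E_\zeta(f(z')-f(z))^2.$$
Then $(f-Qf)^2\le G$. The function $Qf$ is smooth, with $\nabla Qf=\cot\omega\;\mathbb E_\zeta[\zeta(f(z')-f(z))]$, so $\|\nabla Qf\|^2\le G\cot^2\omega$. Applying the Poincaré inequality to $Qf$ gives
$$\operatorname{Var}_{\mu_B}f\le2(C\cot^2\omega+1)\int G\,d\mu_B\le20Cv^2\int G\,d\mu_B.$$
Outside $\mathcal B$, we have $\varrho(z)\le e\min(\varrho(z),\varrho(z'))$. Hence (8) gives $\int G\,d\mu_B\le4e\mathcal D(f)+2e^{4b-q^2v/2}$. Using $v^2e^{-q^2v/4}\le9/q^4$ and the definition of $v$, we obtain
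$$\operatorname{Var}_{\mu_B}f\le220Cv^2\,\mathcal D(f)+\xi^2.\tag{9}$$

*Mixing.* After $k$ steps, the density of the chain with respect to $\mu_B$ is $f_k=\mathsf P^k(Ze^{-W})$. It takes values in $[0,e^b]$. Let $\chi_k=\operatorname{Var}_{\mu_B}f_k$, so that $\chi_0\le e^b$.

Positivity of $\mathsf P$ gives $\chi_{k+1}\le\chi_k-\mathcal D(f_k)$. By (9),
$$\chi_k\le\xi^2+e^{b-k/(220Cv^2)}.$$
For $k\ge55Cv^3$ this is at most $2\xi^2$. The total variation distance is at most $\frac12\sqrt{\chi_k}\le\xi$. ∎

### C.2 Cases (a) and (b)

**Proposition C.2.** *Suppose that $\eta_\theta(u)\le\Delta$. In cases (a) and (b), $\nabla^2\eta_\theta(u)\preceq L_\eta I$. Moreover, $\mu$ can be sampled within total variation distance $\xi$ using $\tilde O(\mathcal S)$ roll-outs, with polylogarithmic dependence on $1/\xi$.*

*Proof.* In case (b), $\|z\|^2/2-V(z)$ is $\alpha$-strongly convex. By (F1), Lemma C.1 applies with $B=0$ and $C=1/\alpha$. Also, (3) gives
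$$\nabla^2\eta_\theta\preceq\frac{1/\alpha-1}{\theta\sigma^2}I=\frac{L_F}\alpha I.$$

In case (a), the Hessian bound is in Proposition 2.1. The sampler does not know $A$, so it lowers the floor gradually. Let $m=\lceil4\log(2/\xi)\rceil$. For $j=0,\dots,\lfloor mb\rfloor$, do the following with $B=b-j/m$.

1. Run a fresh chain as in Lemma C.1, with $C=82(1+b)q^{-2}e^{cb}$ and tolerance $\xi/(2(mb+1))$.
2. With probability $\min(1,e^{V(z)-B})$, return its last state $z$ and stop.

Return $0$ if no state was accepted.

Consider first the ideal procedure that uses exact draws from each $\mu_B$. Since $e^{\max(V,B)}\min(1,e^{V-B})=e^V$, an accepted draw has law $\mu$ at every floor. The acceptance probability is at least $e^A/(e^A+e^B)$, which exceeds $1/4$ when $B\le A+1$.

As $0\le A\le b-1$, at least $m$ floors lie in $[A,A+1]$. The ideal procedure thus stops at a floor $B\ge A$, except with probability $e^{-m/4}\le\xi/2$.

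At floors $B\ge A$, Proposition 2.2 and Lemma C.1 apply. The actual and ideal draws at these floors can be coupled to agree, except with total probability $\xi/2$. The output is therefore within distance $\xi$ of $\mu$. The cost is $O(mb\,Cv^3)=\tilde O(b^5q^{-8}e^{c\theta\Delta})$. ∎

### C.3 Case (c)

Write $V=\sum_{t=1}^\tau V_t$, where $V_t=\theta h_t(\tilde x_t(u+\sigma z))$ depends only on $z_{<t}$. Define
$$(T_tf)(z_{<t})=\int e^{V_{t+1}(z_{\le t})}f(z_{\le t})\,d\nu(z_t),\qquad T_{s,t}=T_s\cdots T_{t-1},$$
with $T_{t,t}$ the identity. Let $\mathcal C_t(k)$ be the set of positive measurable functions of $z_{<t}$ such that $f(z)\le e^{k\rho^j}f(z')$ whenever the last $j$ entries of $z$ and $z'$ agree, for $0\le j\le t$. Set
$$\vartheta=(1-\rho)/\Omega,\qquad\lambda=1-\vartheta e^{-\Omega}.$$
Since $\rho(\Omega+\theta D_h)\le(1-\vartheta)\Omega$, Assumption 2.4 gives
$$T_t\,\mathcal C_{t+1}(\Omega)\subset\mathcal C_t((1-\vartheta)\Omega).\tag{10}$$
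This remains true if $\nu$ is replaced in $T_t$ by any finite nonzero positive measure.

**Lemma C.3.** *Let $s\le t$ and $f_1,f_2\in\mathcal C_t(\Omega)$. The ratio $r=T_{s,t}f_1/T_{s,t}f_2$ satisfies $|r(z)/r(0)-1|\le e^{2\Omega}\lambda^{t-s}$ for all $z$.*

*Proof.* This is a time-dependent form of the Ruelle–Bowen argument. Define positive linear functionals by $\Lambda_i(f)=(T_{s,i}f)(0)$. Normalize so that $\Lambda_t(f_1)=\Lambda_t(f_2)=1$.

Suppose that two functions in $\mathcal C_{i+1}(\Omega)$ have the same value $a$ under $\Lambda_{i+1}$. Their images under $T_i$ lie in $\mathcal C_i((1-\vartheta)\Omega)$ and have value $a$ under $\Lambda_i$. Both images are therefore bounded below by $a_0=e^{-\Omega}a/\Lambda_i(1)$.

Subtract $\vartheta a_0$ from both images. For $x\ge a_0$, the derivative of $\log(x-\vartheta a_0)$ is at most $1/((1-\vartheta)x)$, so both remainders lie in $\mathcal C_i(\Omega)$. Their common value under $\Lambda_i$ is $\lambda a$, and the subtraction does not change their difference.

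After $t-s$ such steps, $T_{s,t}f_1-T_{s,t}f_2$ is a difference of two functions in $\mathcal C_s(\Omega)$ that equal $\lambda^{t-s}$ at $0$. Its absolute value is thus at most $e^\Omega\lambda^{t-s}$. Finally, $T_{s,t}f_2\ge e^{-\Omega}$. ∎

**Proposition C.4.** *In case (c), $\nabla^2\eta_\theta\preceq L_\eta I$ everywhere. Moreover, $\mu$ can be sampled within total variation distance $\xi\in(0,1)$ using at most $C\tau\log^C(3\tau/\xi)$ expected evaluations of dynamics and stage costs. The constant $C$ depends only on $\theta D_h$ and $\rho$.*

*Proof. Hessian.* Under $\mu$, the conditional density of $z_t$ given $z_{<t}$, with respect to $\nu$, is proportional to $e^{V_{t+1}}T_{t+1,\tau}1$. This function varies by a factor at most $e^{2\Omega}$. Hence the conditional density is at most $e^{2\Omega}$, and $\operatorname{Cov}_\mu(z_t)\preceq e^{2\Omega}I$.

For $s<t$ and a unit vector $a$,
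$$\mathbb E_\mu[(a^\top z_t)_\pm\mid z_{\le s}]=\frac{T_{s+1,t}\,T_t\big[(a^\top z_t)_\pm T_{t+1,\tau}1\big]}{T_{s+1,t}\,T_{t,\tau}1}\le\frac{e^{2\Omega}}2.$$
By (10), used also with the measures $(a^\top z_t)_\pm\nu$, Lemma C.3 applies to these two ratios. Thus $\mathbb E_\mu[a^\top z_t\mid z_{\le s}]$ stays within $e^{4\Omega}\lambda^{t-s-1}$ of a constant. By Cauchy–Schwarz, $\|\operatorname{Cov}_\mu(z_s,z_t)\|\le e^{5\Omega}\lambda^{t-s-1}$.

Summing block norms along a row gives
$$\|\operatorname{Cov}_\mu(z)\|\le\frac{3e^{5\Omega}}{1-\lambda}=\frac{3\Omega e^{6\Omega}}{1-\rho}.$$
The Hessian bound follows from (3).

*Exact sampling on a window.* Given a history $z_{<t}$, the window law of length $j$ is the law of $(z_t,\dots,z_{t+j-1})$ with density proportional to $\exp\sum_{i=t+1}^{t+j}V_i$ with respect to $\nu$. It depends on the history only through the current state. We sample it recursively.

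For $j=1$, propose $z_t\sim\nu$ and let $D=V_{t+1}(z_{<t},z_t)-V_{t+1}(z_{<t},0)$.

For $j\ge2$, split the window into two parts of lengths $\lceil j/2\rceil$ and $\lfloor j/2\rfloor$. Draw the first part $z'$ from its window law given $z_{<t}$. Independently draw the second part $z''$ from its window law given $(z_{<t},0)$. Let
$$D=\sum_{i=t+\lceil j/2\rceil+1}^{t+j}\big[V_i(z_{<t},z',z'')-V_i(z_{<t},0,z'')\big].$$

In both cases, the target density is proportional to $e^D$ times the proposal density, and $|D|\le\Omega$ by Assumption 2.4. Accept with probability $e^{D-\Omega}\ge e^{-2\Omega}$, and repeat until acceptance. The output is exact.

An attempt needs at most $2j$ evaluations besides its recursive calls. By Wald's identity and induction, the expected cost for $j\le2^k$ is at most $(4e^{2\Omega})^{k+1}$.

*Receding windows.* Let $m=\lceil\log(2\tau e^{2\Omega}/\xi)/(1-\lambda)\rceil$. For $t=0,\dots,\tau-1$, put $t'=\min(t+m+1,\tau)$, sample the window $(z_t,\dots,z_{t'-1})$, and keep only $z_t$.

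The density of the kept entry is proportional to $e^{V_{t+1}}T_{t+1,t'}1$. The correct conditional density is proportional to $e^{V_{t+1}}T_{t+1,t'}(T_{t',\tau}1)$. They coincide if $t'=\tau$. Otherwise, by Lemma C.3, a constant multiple of their ratio lies within $\xi/(2\tau)$ of $1$. Their total variation distance is then at most $\xi/\tau$.

Coupling successive entries bounds the total error by $\xi$. There are $\tau$ windows, each of length at most $m+1$, which gives the stated cost. ∎

## Appendix D. Convergence analysis proofs

*Proof of Theorem 2.5.* On $\mathcal U=\{u:f_\theta(u)\le f_\theta(u^{(0)})\}$ we have $\eta_\theta\le\Delta$. By Propositions C.2 and C.4, the sampler is valid on $\mathcal U$ and $\nabla^2f_\theta\preceq LI$ there.

*Gradient estimate.* Condition on the past, and suppose that $u=u^{(k)}\in\mathcal U$. Except with probability $Jn\xi=\beta/(2(K+1))$, the samples can be coupled with independent exact samples from $\mu$.

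For exact samples we use the median-of-means argument of Nemirovski and Yudin (1983). By Proposition 2.1 and Chebyshev's inequality, each group average lies within $\varepsilon/27$ of $\nabla\eta_\theta(u)$ with probability at least $3/4$. By Hoeffding's inequality, more than half do so, except with probability $e^{-J/8}\le\beta/(2(K+1))$.

In that event an admissible average exists, and every admissible average lies within $2\varepsilon/27$ of an accurate one. Therefore
$$\|s-\nabla f_\theta(u)\|\le\varepsilon/9\tag{11}$$
with conditional probability at least $1-\beta/(K+1)$.

*Decrease.* Assume (11). If the algorithm stops, then $\|\nabla f_\theta(u)\|\le\varepsilon$. Otherwise $\|s\|>8\varepsilon/9$.

Since $0\preceq S(I-\theta\sigma^2S)^{-1}\preceq L_h\ell^2q^{-2}I$, the matrix in (5) satisfies $LI\preceq P\preceq2LI$. The error in (11) is thus at most $\|s\|/8\le L\|v\|/4$.

Put $E=v^\top Pv>0$ and $\varphi(r)=f_\theta(u+rv)$. Then $\varphi'(0)\le-3E/4$. Also, $\varphi''(r)\le E$ whenever $\varphi(r)\le\varphi(0)$. Up to the first return of $\varphi$ to the value $\varphi(0)$, we therefore have
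$$\varphi(r)\le\varphi(0)-(3r/4-r^2/2)E.$$
This excludes such a return in $(0,1]$. Hence $u+v\in\mathcal U$ and
$$f_\theta(u)-f_\theta(u+v)\ge\frac E4\ge\frac{\|s\|^2}{8L}>\frac{\varepsilon^2}{11L}.$$

*Counting.* By induction and a union bound, (11) holds at every executed iteration with probability at least $1-\beta$. Summing the decreases gives the stated number of updates. That number is at most $K$, so the algorithm returns a command.

In every run, at most $(K+1)Jn$ samples are drawn. Since $\varepsilon^2\le\Gamma^2\le2L\Delta$, this is $\tilde O(L\Delta\Gamma^2\varepsilon^{-4})$. Each sample costs $\tilde O(\mathcal S)$ roll-outs, in expectation in case (c), and one more for its gradient. ∎

## Appendix E. Detailed worst-case examples

### E.1 Proof of Proposition 3.1

Let $\kappa=\theta\sigma^2$ and $D(u)=1-\kappa\cos^2u$. A Gaussian integral gives
$$m(u+v;u)=-\frac{\log D(u)}{2\theta}+\frac{(\sin u+v\cos u)^2}{2D(u)}+g(u+v).$$
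Therefore
$$\hat f_\theta'(u)-\partial_vm(u+v;u)\big|_{v=0}=-\kappa\sin u\cos u\Big(\frac1{\theta D(u)}+\frac{\sin^2u}{D(u)^2}\Big).$$
The coercive function $\hat f_\theta$ has a global minimizer $u$. If $\sin u\cos u=0$, then $0=\hat f'_\theta(u)=u-1$, a contradiction. The model thus has nonzero slope at $v=0$. For every $\gamma>0$, the step $v$ then satisfies
$$m(u+v;u)+v^2/(2\gamma)<\hat f_\theta(u)\le\hat f_\theta(u+v).\qquad∎$$

### E.2 Proof of Theorem 3.2

*Construction.* Define $a>0$ by $a^2=2\theta\Delta-2\log(2/q)$, so that $a^2\ge\theta\Delta>1$. Set
$$l(s)=qa+\sqrt\kappa\,s,\qquad s_0=a\sqrt c,\qquad s_*=\frac{\sqrt\kappa\,a}q,\qquad s_1=s_*+\frac1q,\qquad\omega=\min(s_0,1/s_0).$$
Then $s_0<s_*$, $l(s_0)=a$, $l(s_*)=a/q$, and
$$l(s)^2-s^2=a^2-q^2(s-s_*)^2.\tag{12}$$
Choose a smooth $\psi$ with $0\le\psi'\le\sqrt\kappa$ that equals $l$ on $[s_0,s_1]$ and is constant on each of $(-\infty,s_0-\omega]$ and $[s_1+\omega,\infty)$. It satisfies $0<\psi\le\max(a,l)$ and $\psi\le3a/q$.

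Put
$$\lambda=\theta\sigma^2L_g,\qquad r_0=4s_*/\lambda,\qquad r_1=\sqrt p+2+r_0+s_1.$$
Let $\Pi(y)=r(\|y\|)\,y/\|y\|$ on $\mathbb R^p$, with $\Pi(0)=0$. Here $r$ is smooth, $0\le r'\le1$, $r(s)=s$ for $s\le r_1$, and $r$ is constant beyond $r_1+1$. Then $\|\Pi\|\le r_1+1$, and $\nabla\Pi$ is symmetric with $0\preceq\nabla\Pi\preceq I$.

For a unit vector $v\in\mathbb R^p$, define
$$\phi_0(x,u_0)=\frac{\psi(v^\top\Pi(u_0/\sigma))}{\sqrt{\theta L_h\tau}},\qquad h_t(x)=\frac{L_h}2x^2,\qquad g(u)=\frac{L_g}2\|u\|^2.$$
For $t\ge1$, let $\phi_t$ be a fixed smooth compactly supported function of $x$ that equals $x$ on the range of $\phi_0$. Then $\tilde x$ is $\ell$-Lipschitz, and $h_t\le9a^2/(2\theta q^2\tau)\le9\Delta/(q^2\tau)$ along trajectories. With $y=u_0/\sigma$,
$$\theta\eta_\theta(u)=A(y):=\log\mathbb E_\nu e^{\psi(v^\top\Pi(y+z))^2/2},\qquad\theta\sigma\nabla_{u_0}f_\theta(u)=\nabla A(y)+\lambda y.$$

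*Initial cost.* Since $\psi$ is nondecreasing and constant on $(-\infty,0]$, we have $\psi(v^\top\Pi(y))\le\psi(v^\top y)$. Writing $m=v^\top y$, a Gaussian integral gives
$$e^{A(y)}\le e^{a^2/2}\Big(1+q^{-1}e^{ms_*+\kappa m^2/(2q^2)}\Big).\tag{13}$$
In particular, $A(0)\le a^2/2+\log(2/q)=\theta\Delta$. This proves the first part of the theorem.

*Stationary points reveal $v$.* We have $\|\nabla A\|\le\sqrt\kappa\sup\psi\le3s_*$. Hence $\|\nabla A(y)+\lambda y\|>s_*$ when $\|y\|>r_0$.

Now suppose that $\|y\|\le r_0$ and $|m|\le m_0$, where $m_0=\min(1/s_1,s_*/\lambda)/100$. By (13), $e^{A(y)}\le2q^{-1}e^{a^2/2+0.011}$. Moreover,
$$e^{A(y)}\,v^\top\nabla A(y)=\mathbb E_\nu\big[\psi\psi'e^{\psi^2/2}\;v^\top\nabla\Pi(y+z)v\big],$$
where $\psi$ and $\psi'$ are evaluated at $v^\top\Pi(y+z)$. The integrand is nonnegative.

Restrict the expectation to the intersection of two independent events: $v^\top(y+z)\in[s_*,s_1]$, and the component of $z$ orthogonal to $v$ has norm at most $\sqrt p+2$. There $\Pi$ is the identity and $\psi\psi'\ge s_*$. By (F3) and (12), the expectation is at least
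$$0.86\,s_*\int_{s_*}^{s_1}e^{l(s)^2/2-(s-m)^2/2}\frac{ds}{\sqrt{2\pi}}\ \ge\ 0.86\cdot0.34\;s_*\,q^{-1}e^{a^2/2-0.011}.$$
Thus $v^\top\nabla A(y)\ge0.14s_*$, and $v^\top(\nabla A(y)+\lambda y)\ge0.13s_*$.

Finally, $\theta\sigma\Gamma=\sqrt{2\kappa\theta\Delta}/q\le\sqrt2s_*$ and $0.13/\sqrt2>1/12$. Every $\Gamma/12$-stationary point therefore satisfies
$$\|y\|\le r_0\quad\text{and}\quad|v^\top y|>m_0.\tag{14}$$

*Few queries do not reveal $v$.* Draw $v$ uniformly on the sphere, and condition on the random seed of the algorithm. Run the algorithm, with its budget $N$, on the reference problem in which $\phi_0$ is the constant $\psi(0)/\sqrt{\theta L_h\tau}$. Its queries and its output do not depend on $v$.

The problem indexed by $v$ gives the same answers at every query with $v^\top\Pi(u_0/\sigma)<s_0-\omega$. Success thus requires that a reference query violates this inequality, or that the reference output satisfies (14). By (F3), after averaging over the seed,
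$$\frac12\le N\exp\Big(-\frac{p(s_0-\omega)^2}{2(r_1+1)^2}\Big)+2\exp\Big(-\frac{pm_0^2}{2r_0^2}\Big).$$
The numbers $s_0,\omega,m_0,r_0$ do not depend on $p$, and $p/(r_1+1)^2\to1$. For large $p$, the right side is at most $\frac54Ne^{-(s_0-\omega)^2/2}+\frac1{12}$. Hence
$$N\ge\tfrac13e^{(s_0-\omega)^2/2}\ge\tfrac1{3e}e^{ca^2/2}=\tfrac1{3e}(q/2)^ce^{c\theta\Delta}\ge\frac q{17}e^{c\theta\Delta}.\qquad∎$$
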